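\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{claim}{Claim}

\newcommand{\Up}{\mathsf{u}}
\newcommand{\Down}{\mathsf{d}}
\newcommand{\Left}{\mathsf{l}}
\newcommand{\Right}{\mathsf{r}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PeqNP}{$\mathsf{P}=\mathsf{NP}$}
\newcommand{\MG}{\textsc{Min-Gathering}}
\newcommand{\px}[3][black!20]{\filldraw[fill=#1,draw=black!60] (#2-0.5,#3-0.5) rectangle (#2+0.5,#3+0.5);}
\newcommand{\prt}[3]{\fill[#1] (#2,#3) circle[radius=0.1cm];}

\title{Gathering Particles with Uniform Unit Steps:\\ Near-Linear Hardness of Approximation\\ in Tree-Shaped Polyominoes}
\author{Claude}
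\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to collect a given set of particles in a polyomino with $n$ pixels when every command moves all particles by one unit in the same direction, except for those stopped by a wall. The goal is to merge the particles with as few commands as possible. Becker et al.\ proved that the corresponding decision problem is \NP-complete in thin polyominoes, using a construction with holes.

We show that the problem is \NP-hard to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$, even in thin polyominoes without holes. More precisely, for every $0<\varepsilon\le 1/2$ it is \NP-hard to tell whether $n^{\varepsilon}$ commands suffice or more than $n/3$ are needed. For hole-free polyominoes, this matches the linear dependence on the diameter that is achieved by merging pairs, up to the $\varepsilon$ in the exponent and factors polynomial in the number of particles. If every pixel initially holds a particle, which amounts to localizing a sensorless robot, we prove logarithmic hardness of approximation in thin polyominoes without holes.
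\end{abstract}

\section{Introduction}

A drug is most useful, and does the least harm, when it is concentrated at the place where it is needed. One way to achieve this is to attach it to tiny particles and to pull these through the blood vessels with a magnetic field. The field cannot address particles individually. They all receive the same command, and only the walls of the vessels can change their relative positions.

Mahadev et al.~\cite{Mahadev} studied this task on a grid and showed that the particles can always be brought together. Becker et al.~\cite{Becker} gave faster strategies and proved that finding a fastest one is \NP-hard, even in thin polyominoes. Their theorem leaves two questions open. First, it concerns exact optimization, so it is compatible with a very good approximation algorithm. Second, its variable gadgets offer two alternative routes and thus create holes. A branching system of vessels is more naturally modeled by a tree, where any two particles can be merged by letting one chase the other. We show that good approximations are out of reach even in trees.

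We consider the optimization version of the problem from~\cite{Becker}.

\medskip
\noindent\underline{\MG}

\smallskip
\noindent\textsc{Given:} The list of pixels of a polyomino, and the positions of particles in it.\\
\noindent\textsc{Task:} Find a shortest command sequence that moves all particles to one pixel.

\subsection{Related work.}

The closest work is that of Becker et al.~\cite{Becker}. Their hardness result also covers prescribed targets and completely filled polyominoes. On the positive side, they merge two particles in a hole-free polyomino of diameter $D$ with at most $D$ commands. With $k$ convex corners, they gather any number of particles with $\mathcal O(kD)$ commands if there are no holes, and with $\mathcal O(kD^2)$ commands in general. Funke et al.~\cite{Funke} use the same rule of motion to solve many mazes simultaneously. We are not aware of an earlier inapproximability result for gathering in this \emph{single step} model, or of a hardness result for it without holes.

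More is known in the \emph{full tilt} model, in which particles slide until they hit a wall. For completely filled polyominoes, Fekete et al.~\cite{TiltAutomata} exclude the approximation ratio $\nu^{1-\varepsilon}$, where $\nu$ is the number of corners, and the ratio $n^{1/2-\varepsilon}$, where $n$ is the number of pixels. Both constructions have holes. Without holes, they exclude constant ratios and show that it is \NP-hard to decide whether a given set of particles can be gathered at all. Reconfiguration problems in hole-free domains are treated in~\cite{Reconfiguration}. The full tilt bounds do not transfer directly to single steps, because here a particle can stop and turn anywhere, and every configuration can be gathered.

As pointed out in~\cite{TiltAutomata}, gathering sequences are synchronizing words of finite automata. For general automata with $n$ states, Gawrychowski and Straszak~\cite{GS} used probabilistically checkable proofs to show that shortest synchronizing words are \NP-hard to approximate within $n^{1-\varepsilon}$. For robots with sensors, minimum-travel localization is \NP-hard by a result of Dudek et al.~\cite{Dudek}, and Tovey and Koenig~\cite{Tovey} proved logarithmic hardness of approximation on grids.

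We borrow several ideas from these works. As in~\cite{Becker}, horizontal commands encode a truth assignment, and a clause is evaluated by the delay of a descending particle. The lower-bound examples in~\cite{Becker} already exploit that translated particles in a repetitive environment keep their offset. Vorel~\cite{Vorel} uses unmergeable pairs of states to punish wrong letters in strongly connected automata. Our result on localization uses almost identical copies of one environment, as in~\cite{Dudek,Tovey}.

\subsection{Preliminaries.}

A \emph{pixel} is a point $(x,y)\in\mathbb Z^2$. The coordinate $x$ grows to the right, and the \emph{level} $y$ grows \emph{downwards}. All intervals are intervals of integers. A \emph{polyomino} $P$ is a finite set of pixels that induces a connected subgraph of the grid. We write $n$ for its number of pixels and $D$ for the diameter of this graph. A horizontal or vertical \emph{segment} is a maximal set of consecutive pixels of $P$ in one row or column. The polyomino is \emph{thin} if it has no $2\times2$ block, and \emph{simple} (or hole-free) if the contact graph of its horizontal segments is a tree. We call it \emph{tree-shaped} if its pixels induce a tree. A tree-shaped polyomino is thin and simple.

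The \emph{commands} are $\Up,\Down,\Left,\Right$. A command moves each particle to the neighboring pixel above, below, to the left or to the right, respectively, provided that this pixel is in $P$. Otherwise the particle stays where it is. Particles do not obstruct each other, and two particles that meet stay together. We write command sequences as words, read from left to right. A sequence is \emph{gathering} if it leaves all particles in the same pixel. We denote the number of particles by $m$ and the minimum length of a gathering sequence by $\OPT$.

A \emph{run} of a sequence is a maximal nonempty block of horizontal commands or of vertical commands. We use three elementary facts.
\begin{itemize}
\item Horizontal commands weakly preserve the order of particles within a horizontal segment.
\item If both pixels of a two-pixel segment are occupied, then either command parallel to the segment merges the two particles.
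\item The sequence $\Down\Up\Down$ has the same effect as $\Down$. Indeed, after $\Down$ no particle is at the top of a vertical segment with at least two pixels, so $\Up\Down$ returns every particle to its place.
\end{itemize}

\subsection{Our Contribution.}

We obtain the following results for the single step model.
\begin{itemize}
\item In tree-shaped polyominoes, it is \NP-hard to distinguish $\OPT\le n^\varepsilon$ from $\OPT>n/3$, for every $0<\varepsilon\le1/2$ (Theorem~\ref{thm:main}). Hence \MG{} has no polynomial-time $\mathcal O(n^{1-\varepsilon})$-approximation unless \PeqNP, with or without a prescribed target. The Exponential Time Hypothesis excludes even the ratio $\mathcal O(n/\log^4 n)$. The reduction starts directly from \textsc{3Sat} and needs no probabilistically checkable proofs.
\item In simple polyominoes, the two-particle bound of~\cite{Becker} gives the ratio $2\sqrt m\,D$. Unless \PeqNP, no polynomial-time algorithm achieves $\mathcal O(m^cD^{1-\varepsilon})$ for any constant $c$. Thus the exponent of $D$ is optimal (Corollary~\ref{cor:ratio} and Proposition~\ref{prop:upper}).
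\item For completely filled tree-shaped polyominoes, approximation within some factor $\Omega(\log n)$ is \NP-hard (Theorem~\ref{thm:loc}).
\end{itemize}

\section{Inapproximability for thin simple polyominoes}

Since gathering is always possible in a finite polyomino, no command is ever fatal there. We therefore work first in an infinite periodic tree, in which two particles that differ by exactly one period can never be merged. We place red and blue particles in two neighboring periods. Keeping the colors apart modulo the period forces the commands to spell out a satisfying assignment of a given formula. Conversely, a satisfying assignment leads to a short gathering sequence. Finally, we cut the tree off far away from the particles. For an unsatisfiable formula, some particle then has to travel all the way to a cut.

\begin{theorem}\label{thm:main}
Let $0<\varepsilon\le 1/2$ be fixed. Given a tree-shaped polyomino with $n$ pixels and at most $n^\varepsilon$ particles, it is \NP-hard to distinguish between $\OPT\le n^{\varepsilon}$ and $\OPT>n/3$.
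\end{theorem}

\subsection{The construction}

Let $\varphi$ be a CNF formula with $M\ge1$ clauses and variables $z_1,\dots,z_N$, where $N\le 3M$. We assume that each clause has between one and three distinct variables and is either \emph{positive} (no variable is negated) or \emph{negative} (all are). \textsc{3Sat} reduces to this case with a linear increase in size: replace the literals $x$ and $\overline x$ by new variables $z_x$ and $z_{\overline x}$, and add the clause $\neg z_x\lor\neg z_{\overline x}$. We set
\[
T=3N+4\ge 7,\qquad G=M+6,\qquad W=4T(G+1),\qquad p=4W.
\]

We use $G$ gadgets: two locks, four staircases, and one gadget per clause; see Figure~\ref{fig:gadgets}. Each has its own $x$-coordinates. The rightmost column of a gadget is its \emph{drain}, which extends from a specified top pixel down to level $3T-1$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.32cm,y=-0.32cm]
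\begin{scope}
\foreach \x/\y in {0/2,0/1,1/1,1/0,2/0} {\px{\x}{\y}}
\foreach \y in {0,...,8} {\px{3}{\y}}
\prt{red}{1}{1}\prt{blue}{0}{2}
\node at (3,9.5) {$\vdots$};
\node at (1.5,14.5) {(a)};
\end{scope}
\begin{scope}[xshift=3cm]
\foreach \x/\y in {0/0,0/1,0/2,0/3,1/2,1/0,2/0} {\px{\x}{\y}}
\foreach \y in {0,...,8} {\px{3}{\y}}
\prt{red}{0}{3}\prt{blue}{1}{2}
\node at (3,9.5) {$\vdots$};
\node at (1.5,14.5) {(b)};
\end{scope}
\begin{scope}[xshift=6.2cm]
\foreach \x/\y in {0/0,0/1,0/2,1/2,1/3,1/4,2/4,2/5,2/6,3/6,3/7,3/8,4/8,4/9} {\px{\x}{\y}}
\foreach \x/\y in {-1/2,0/4,1/6,2/8} {\px[white]{\x}{\y}}
\prt{red}{0}{0}\prt{blue}{0}{1}
\node at (4,10.5) {$\vdots$};
\node at (1.5,14.5) {(c)};
\end{scope}
\begin{scope}[xshift=9.5cm]
\foreach \y in {0,...,3} {\px{0}{\y}}
\foreach \y in {3,...,6} {\px{2}{\y}}
\foreach \y in {6,...,10} {\px{4}{\y}}
\foreach \x/\y in {1/3,3/6,5/10} {\px{\x}{\y}}
\foreach \y in {-4,...,11} {\px{6}{\y}}
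\prt{red}{0}{0}\prt{blue}{6}{0}\prt{blue}{6}{-1}
\node at (6,12.5) {$\vdots$};
\node at (3,14.5) {(d)};
\end{scope}
\end{tikzpicture}
\caption{(a) The horizontal lock. (b) The vertical lock. (c) The top of a staircase with phase $0$; the white pixels belong only to the wide version. (d) The gadget for $\neg z_1\lor\neg z_2$ with $N=2$.}
\label{fig:gadgets}
\end{figure}

\paragraph{Locks.}
Both locks have a drain with top pixel $(3,0)$. The \emph{horizontal lock} has the further pixels
\[(0,2),\ (0,1),\ (1,1),\ (1,0),\ (2,0),\]
with a red particle at $(1,1)$ and a blue particle at $(0,2)$. The \emph{vertical lock} has the further pixels
\[(0,3),\ (0,2),\ (0,1),\ (0,0),\ (1,0),\ (2,0),\ (1,2),\]
with a red particle at $(0,3)$ and a blue particle at $(1,2)$. The commands $\Down$ and $\Right$ do not move any of these four particles.

\paragraph{Staircases.}
A \emph{narrow staircase} consists of the columns $\{i\}\times[2i,2i+2]$ for $0\le i<T$ and a drain with top pixel $(T,2T)$. A \emph{wide staircase} also has the pixels $(i-1,2i+2)$ for $0\le i<T$. For $0\le y\le 2T$, the rightmost pixel on level $y$ is $s(y)=(\lfloor y/2\rfloor,y)$. For each \emph{phase} $j\in\{0,1\}$ we take one narrow and one wide staircase, each with a red particle at $s(j)$ and a blue particle at $s(j+1)$.

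\paragraph{Clauses.}
Consider a clause on the variables $z_{i_1},\dots,z_{i_c}$ with $i_1<\dots<i_c$. Let $\beta=1$ if it is positive and $\beta=0$ if it is negative. Define
\[
y_0=0,\qquad y_j=3i_j-\beta(j-1)\quad(1\le j\le c),\qquad y_{c+1}=T-\beta c .
\]
These levels increase by at least $2$ each time. The gadget consists of the columns $\{2j\}\times[y_j,y_{j+1}]$ for $0\le j\le c$, the \emph{ledges} $[2j-2,2j]\times\{y_j\}$ for $1\le j\le c+1$, and a drain with top pixel $(2c+2,-4)$. The right pixel of the last ledge lies in the drain; we call it the \emph{junction}. A red particle starts at $(0,0)$. Two blue particles start in the drain, on levels $-\beta c$ and $-\beta c-1$.

\paragraph{The periodic tree.}
Translate the gadgets horizontally so that the $g$-th drain lies at $x=4Tg$, for $1\le g\le G$. Each gadget is a tree and occupies at most $T+2$ columns. Hence the gadgets do not touch each other and lie in the range $0<x<W$. Add the \emph{spine} $[0,p-1]\times\{3T\}$ and the \emph{pit} $(2W,3T+1)$. The result is the \emph{module}. A lock has at most $3T+7$ pixels, a staircase at most $5T$, and a clause gadget at most $4T+12$. All these numbers are at most $6T$, so the number of pixels of the module is at most
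\begin{equation}\label{eq:size}
p+1+6TG\le \tfrac{11}{8}\,p .
\end{equation}

For $i\in\mathbb Z$, \emph{copy} $i$ is the module translated by $(ip,0)$. The union $P_\infty$ of all copies is an infinite tree, in which particles move by the usual rule. Let $A_0$ be the configuration with all blue particles at their starting pixels in copy $0$ and all red particles at their starting pixels in copy $1$. It has $3M+12$ particles, of which $G$ are red.

The \emph{shadow} of a blue particle is its position, and the shadow of a red particle is its position translated by $(-p,0)$. This translation commutes with all commands in $P_\infty$. Thus shadows move like particles, and all of them start in copy $0$. A \emph{clash} occurs when a red and a blue shadow coincide. When we give the position of a particle within a gadget, we always mean its shadow.

\begin{lemma}\label{lem:clash}
A gathering sequence for $A_0$ in $P_\infty$ causes no clash.
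\end{lemma}
\begin{proof}
After a clash, the two particles involved differ by $(p,0)$ forever.
\end{proof}

\subsection{Forcing the command sequence}

A \emph{round} is one of the two sequences $\Down\Right$ and $\Down\Right\Right$. A round leaves the particles in the locks in place, and it moves a particle in a staircase from $s(y)$ to $s(y+1)$ for $y<2T$. The next lemma shows that the twelve particles in these gadgets leave no alternative to playing rounds.

\begin{lemma}\label{lem:force}
Let $v_1h_1\cdots v_{T+2}h_{T+2}$ be a sequence with vertical runs $v_t$ and horizontal runs $h_t$ that causes no clash when applied to $A_0$. Then there are $e_1,\dots,e_{T+1}\in\{1,2\}$ such that, for every $t\le T+1$, the sequences $v_1h_1\cdots v_th_t$ and $\Down\Right^{e_1}\cdots\Down\Right^{e_t}$ have the same effect on each particle of $A_0$.
\end{lemma}
\begin{proof}
We first deal with the vertical runs.

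\begin{claim}
Let $0\le t\le T+1$. Suppose that, just before $v_{t+1}$, the particles of the vertical lock are at their starting pixels, and those of the narrow staircase with phase $j$ are at $s(t+j)$ and $s(t+j+1)$, for both $j$. Then $v_{t+1}=(\Down\Up)^a\Down$ for some $a\ge0$.
\end{claim}

Choose $j$ such that $t+j=2i$ is even. Then $i<T$, and the two particles of this staircase occupy the top and the middle of the vertical segment $\{i\}\times[2i,2i+2]$. In this position $\Up$ causes a clash, while $\Down$ moves them to the middle and the bottom. There $\Down$ causes a clash, while $\Up$ moves them back. So $v_{t+1}$ starts with $\Down$ and alternates. If it ended with $\Up$, the particles of the vertical lock would be at $(0,2)$ and $(1,2)$. These pixels form a horizontal segment, so the first command of $h_{t+1}$ would cause a clash. This proves the claim.

We now use induction. Let $1\le t\le T+1$, and suppose that $e_1,\dots,e_{t-1}$ have been found. Then the claim applies to $v_t$, so $v_t$ has the same effect as $\Down$.

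Suppose that $h_t$ ends with $\Left$. Then it leaves the particles of the horizontal lock at $(0,1)$ and $(0,2)$. These pixels form a vertical segment, so the first command of $v_{t+1}$ causes a clash. Hence $h_t$ ends with $\Right$, and it acts like $\Right$ on every horizontal segment with at most two pixels. The particles of the locks and of the narrow staircases lie in such segments. Therefore the claim also applies to $v_{t+1}$. In particular, $v_{t+1}$ starts with $\Down$.

Next, consider the wide staircase whose phase $j$ makes $t-1+j=2i$ even. After $v_t$, its particles are at $(i,2i+1)$ and $(i,2i+2)$. The upper one cannot move horizontally. The lower one is in the middle of a horizontal segment with three pixels. After $h_t$ it is not at the left end, because $h_t$ ends with $\Right$. It is not in the middle either, because the following $\Down$ would then cause a clash.

Thus $h_t$ maps the middle of a three-pixel segment to its right end. Since it preserves the order, it fixes the right end. It maps the left end to the middle or to the right end, and we set $e_t=1$ or $e_t=2$ accordingly. Then $h_t$ acts like $\Right^{e_t}$ on all horizontal segments with at most three pixels. The only longer ones are the spine and the top rows of the vertical locks, and they contain no particle after $t-1$ rounds and one further $\Down$. This completes the induction.
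\end{proof}

\subsection{Evaluating the clauses}

A sequence of rounds $\Down\Right^{e_1}\Down\Right^{e_2}\cdots$ \emph{encodes} the assignment in which $z_i$ is true if and only if $e_{3i}=2$. We say that the red particle of a clause gadget \emph{lands} on a ledge in round $t$ if the command $\Down$ of that round moves it to the left pixel of the ledge.

\begin{lemma}\label{lem:clause}
Apply at least $T+3$ rounds to $A_0$, and consider a clause gadget. Its blue particles are at the junction in rounds $T$ and $T+1$, respectively. Its red particle lands on the last ledge
\begin{itemize}
\item in round $T$, if the encoded assignment violates the clause;
\item in one of the rounds $T-3,\dots,T-1$, if the clause is positive and satisfied;
\item in one of the rounds $T+1,\dots,T+3$, if the clause is negative and satisfied.
\end{itemize}
\end{lemma}
\begin{proof}
The blue particles descend by one level per round and are not moved by $\Right$. This gives the first statement.

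Suppose that the red particle lands on a ledge in round $t$. If $e_t=2$, it reaches the right end in the same round. If $e_t=1$, it stops in the middle, is blocked during the next $\Down$, and reaches the right end in round $t+1$. In the latter case we call it \emph{delayed}. It therefore lands on ledge $j$ in round $y_j+\delta_j$, where $\delta_j$ is the number of delays on earlier ledges.

If it lands on ledge $j\le c$ in round $3i_j$, then it is delayed there if and only if $z_{i_j}$ is false. So a false literal contributes $\beta$ delays, and a true literal contributes $1-\beta$. By induction, if the first $j-1$ literals are false, then $\delta_j=\beta(j-1)$, and the particle does land on ledge $j\le c$ in round $3i_j$. For a violated clause we get $\delta_{c+1}=\beta c$. For a satisfied clause, the first true literal contributes $1-\beta$ delays. Thus $0\le\delta_{c+1}\le c-1$ if $\beta=1$, and $1\le\delta_{c+1}\le c$ if $\beta=0$. The lemma follows from $y_{c+1}=T-\beta c$ and $c\le3$.
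\end{proof}

Let $A$ be the configuration obtained from $A_0$ by the single command $\Down$. This is the configuration of our instance.

\begin{lemma}\label{lem:no}
If $\varphi$ is unsatisfiable, then $A$ has no gathering sequence in $P_\infty$.
\end{lemma}
\begin{proof}
Suppose that $C$ gathers $A$. Then $\Down\,C\,(\Down\Right)^{T+2}$ gathers $A_0$, starts with a vertical run, and has at least $2T+4$ runs. By Lemmas~\ref{lem:clash} and~\ref{lem:force}, there are $T+1$ rounds $\Down\Right^{e_1}\cdots\Down\Right^{e_{T+1}}$ that cause no clash. The assignment they encode violates some clause. Append two arbitrary rounds and apply Lemma~\ref{lem:clause}: the red particle of this clause lands on the last ledge in round $T$. It reaches the junction in round $T$ if $e_T=2$, and in round $T+1$ otherwise. In both cases a blue particle is there, which is a clash.
\end{proof}

\subsection{Gathering with a satisfying assignment}

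After sufficiently many rounds, the particles have left the staircases and no longer restrict the commands. This allows us to open the locks.

\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, then a sequence of length at most $L:=(3G+2)p$ gathers $A$ in the pit of copy $0$. During this sequence, all particles stay in copies $0$, $1$ and $2$.
\end{lemma}
\begin{proof}
We construct such a sequence for $A_0$ that starts with $\Down$. Deleting this command gives the sequence for $A$. In Phases 1 to 3, all positions refer to shadows.

\medskip\noindent\textbf{Phase 1: Playing the assignment.}
Fix a satisfying assignment and apply $2T+4$ rounds. Choose $e_t=2$ if $t=3i$ for a true variable $z_i$ or if $T-3\le t\le T-1$, and choose $e_t=1$ otherwise. Since $T-3>3N$, these rounds encode the assignment. By Lemma~\ref{lem:clause}, the red particle of a positive clause reaches the junction by round $T-1$. That of a negative clause reaches it in one of the rounds $T+2,\dots,T+4$. So the three particles of each clause pass the junction in different rounds, and they end on different levels of the drain. These levels lie in $[2T,2T+4]$, since a red particle is delayed at most four times and the blue ones start on levels in $[-4,0]$. The two particles of each staircase end in its drain, on different levels in $[2T+4,2T+6]$. Note that $2T+6<3T$.

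\medskip\noindent\textbf{Phase 2: Opening the locks.}
Apply the $19$ commands $\Up^3\Right^3\Down^3\Left\,\Up^2\Right^3\Down\Up\Right^2$. The particles in the locks move as follows.
\begin{center}
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{horizontal lock} & \multicolumn{2}{c}{vertical lock}\\
 & red & blue & red & blue\\ \hline
start & $(1,1)$ & $(0,2)$ & $(0,3)$ & $(1,2)$\\
$\Up^3$ & $(1,0)$ & $(0,1)$ & $(0,0)$ & $(1,2)$\\
$\Right^3$ & $(3,0)$ & $(1,1)$ & $(3,0)$ & $(1,2)$\\
$\Down^3$ & $(3,3)$ & $(1,1)$ & $(3,3)$ & $(1,2)$\\
$\Left$ & $(3,3)$ & $(0,1)$ & $(3,3)$ & $(0,2)$\\
$\Up^2$ & $(3,1)$ & $(0,1)$ & $(3,1)$ & $(0,0)$\\
$\Right^3$ & $(3,1)$ & $(1,1)$ & $(3,1)$ & $(3,0)$\\
$\Down\Up$ & $(3,1)$ & $(1,0)$ & $(3,1)$ & $(3,0)$\\
$\Right^2$ & $(3,1)$ & $(3,0)$ & $(3,1)$ & $(3,0)$
\end{tabular}
\end{center}
Every other particle stays between its level after Phase 1 and three levels above it. This part of its drain has no horizontal neighbors, so the particle ends exactly two levels higher. Now all shadows are at distinct pixels of the drains, on levels in $[0,3T-1]$.

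\medskip\noindent\textbf{Phase 3: Emptying the drains.}
Apply $(\Down\Right)^{3T}$. A shadow at $(4Tg,y)$ reaches the spine in repetition $3T-y$ and ends at $(4Tg+y+1,3T)$. As $1\le y+1\le 3T$, the shadows now have pairwise distinct $x$-coordinates with $0<x<W$.

\medskip\noindent\textbf{Phase 4: Moving the red particles to copy $0$.}
We treat the red particles one at a time. For a red particle at $(p+x,3T)$, apply
\[
\Right^{2W-x}\;\Down\;\Right^{p}\;\Up\;\Left^{p+2W-x}.
\]
After the first block, all $x$-coordinates lie strictly between $W$ and $3W$ modulo $p$, and they are distinct modulo $p$. So no particle is below a drain, and only the chosen one is above a pit. It enters the pit, waits while all others advance by one period, and returns to the spine. The command $\Up$ moves no other particle. After the last block, the chosen particle is at $(x,3T)$, and all others are back in their places. Throughout, all $x$-coordinates lie between $0$ and $2p+3W<3p$.

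\medskip\noindent\textbf{Phase 5: Collecting.}
All particles are now on the spine with $0<x<W$. The sequence $(\Right\Down)^{2W}$ drops each of them into the pit of copy $0$, where it stays.

\medskip
Phases 1 to 3 take at most $3(2T+4)+19+6T\le p$ commands. Phase 4 takes at most $3p$ commands for each of the $G$ red particles, and Phase 5 takes $p$ commands. The total is at most $L$.
\end{proof}

\subsection{Truncating the tree}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For an integer $R\ge11$, let $P_R$ be the union of the copies $-R,\dots,R+1$. This is a tree-shaped polyomino. By~\eqref{eq:size}, its number $n$ of pixels satisfies
\[
R\le n\le \tfrac{11}{4}(R+1)p\le 3Rp .
\]
Consider the configuration $A$ in $P_R$. If $\varphi$ is satisfiable, then $\OPT\le L$ by Lemma~\ref{lem:yes}.

Now let $\varphi$ be unsatisfiable. The particles start at $x$-coordinates in $[0,2p-1]$, and $P_R$ contains all pixels of $P_\infty$ with $x\in[-Rp,(R+2)p-1]$. Hence every sequence of at most $Rp$ commands has the same effect in $P_R$ as in $P_\infty$. By Lemma~\ref{lem:no}, it is not gathering. In summary, for every $R\ge 11$,
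\begin{equation}\label{eq:gap}
\OPT\le L\ \text{ if $\varphi$ is satisfiable},\qquad \OPT>Rp\ge n/3\ \text{ otherwise}.
\end{equation}
Here $L=\mathcal O(M^3)$ does not depend on $R$. Choose $R=L^{\lceil1/\varepsilon\rceil}$. Then the instance can be built in polynomial time, and $m\le L\le n^\varepsilon$.
\end{proof}

In the satisfiable case, both the optimum and the number of particles are small. So the lower bound survives arbitrary polynomial factors in these two quantities.

\begin{corollary}\label{cor:ratio}
Let $c\ge1$ and $0<\varepsilon<1$. Unless \PeqNP, no polynomial-time algorithm finds gathering sequences of length $\mathcal O(m^c\,\OPT^c\,n^{1-\varepsilon})$ in tree-shaped polyominoes. In particular, none achieves the approximation ratio $\mathcal O(n^{1-\varepsilon})$ or $\mathcal O(m^cD^{1-\varepsilon})$. The same holds if the target pixel is prescribed.
\end{corollary}
\begin{proof}
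Apply Theorem~\ref{thm:main} with $\varepsilon/(3c)$ in place of $\varepsilon$. For satisfiable formulas, the algorithm returns $\mathcal O(n^{1-\varepsilon/3})$ commands, which is at most $n/3$ for large $n$. It therefore distinguishes the two cases. The statement about $D$ follows from $D<n$. Prescribing the pit of copy $0$ as the target preserves both parts of~\eqref{eq:gap}.
\end{proof}

The Exponential Time Hypothesis (ETH) implies that \textsc{3Sat} with $M$ clauses cannot be solved in time $2^{o(M)}$~\cite{IPZ}. Under this assumption, we can afford a much longer tree.

\begin{corollary}
Assuming ETH, \MG{} has no polynomial-time $\mathcal O(n/\log^4n)$-approximation in tree-shaped polyominoes.
\end{corollary}
\begin{proof}
Use~\eqref{eq:gap} with $R=11\cdot2^{\lceil M^{4/5}\rceil}$. Then $\log_2^4n\ge M^{16/5}$, whereas $L=\mathcal O(M^3)$. For large $M$, the algorithm returns at most $n/3$ commands if and only if $\varphi$ is satisfiable. This decides $\varphi$ in time $2^{\mathcal O(M^{4/5})}$.
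\end{proof}

\section{Inapproximability of localization}

A robot without sensors knows its position after a command sequence precisely if this sequence gathers all of its possible starting positions. This gives the following special case of \MG, whose decision version is \NP-complete~\cite{Becker}.

\medskip
\noindent\underline{\textsc{Tilt Robot Localization}}

\smallskip
\noindent\textsc{Given:} A polyomino with a particle in every pixel.\\
\noindent\textsc{Task:} Find a shortest gathering sequence.
\medskip

The previous reduction does not apply here, because a filled periodic tree contains translated pairs from the outset. A different construction gives a weaker gap.

\begin{theorem}\label{thm:loc}
There is a constant $\gamma>0$ such that, unless \PeqNP, \textsc{Tilt Robot Localization} has no polynomial-time $(\gamma\log n)$-approximation in tree-shaped polyominoes.
\end{theorem}
\begin{proof}
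An instance of \textsc{Hitting Set} consists of nonempty sets $X_1,\dots,X_s\subseteq[1,q]$, where we may assume $s\ge2$. Let $\tau$ be the minimum size of a set that meets all of them. This problem is equivalent to \textsc{Set Cover}, and for some constant $\gamma'>0$ it is \NP-hard to approximate within $\gamma'\log(q+s)$~\cite{DinurSteurer}.

Let $b=2(q+s)$ and $\Lambda=(s+1)b\ge3b$. The \emph{template comb} consists of the \emph{handle} $[2,b]\times\{0\}$ and the \emph{teeth} $\{2i\}\times[1,\Lambda]$ for $1\le i\le q+s$. For $1\le j\le s$, we obtain \emph{comb} $j$ from the template by two changes. For every $i\in X_j$, we shorten tooth $i$ by $2(q+j-i)$ pixels; this number lies in $[2,b-2]$. We also lengthen tooth $q+j$, the \emph{exit}, by one pixel. Translate comb $j$ by $((j-1)b,0)$, and add the \emph{base} $[1,\Lambda]\times\{\Lambda+2\}$. The combs do not touch each other, and each touches the base only with its exit. We get a tree-shaped polyomino with $n=\mathcal O((q+s)^4)$ pixels.

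\begin{claim}
$\OPT\le9\Lambda\tau$.
\end{claim}

After $\Up^{\Lambda+2}\Right^\Lambda$, every particle is at the right end of a handle or of the base. For $1\le i\le q$, consider the sequence
\[
Q_i=\Left^{b-2i}\;\Down^{\Lambda}\;\Up^{\Lambda-b}\;(\Right\Up)^b\;\Down^{\Lambda+2}\;\Right^{\Lambda}\;\Up^{\Lambda}\;\Right^{b},
\]
whose length is at most $5\Lambda+3b\le6\Lambda$. Suppose that a particle starts at the right end of handle $j$, and that tooth $i$ of this comb was shortened by $\delta\ge0$ pixels. The first three blocks take the particle to level $b-\delta$ of this tooth. The block $(\Right\Up)^b$ lifts it to the handle and then moves it $\delta$ pixels to the right. If $i\in X_j$, it is now above the exit, and the remaining blocks take it to the right end of the base. If $i\notin X_j$, it enters tooth $i$ again and returns to the right end of its handle. A particle that starts at the right end of the base keeps $x>sb$, so it meets no exit and returns to its place. Applying $Q_i$ for all $i$ in a minimum hitting set therefore completes the gathering. The total length is at most $3\Lambda+6\Lambda\tau\le9\Lambda\tau$.

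\begin{claim}
From a gathering sequence $C$, one can compute in polynomial time a hitting set of size at most $3|C|/\Lambda$.
\end{claim}

Apply $C$ to a single particle that starts at $(b,0)$ in the template comb. Let $I$ be the set of indices of the teeth in which it reaches level $\Lambda-b$. Then $|C|\ge|I|(\Lambda-b)\ge\frac23|I|\Lambda$. If $I$ is disjoint from $X_j\cup\{q+j\}$, then the particle that starts at the right end of handle $j$ makes the same moves as the one in the template, and it never leaves comb $j$. As $C$ is gathering, this happens for at most one $j$. In particular, $I\ne\emptyset$. Replace every index $q+j\in I$ by an element of $X_j$, and add one element for the exceptional comb, if there is one. This gives a hitting set of size at most $|I|+1\le2|I|\le3|C|/\Lambda$.

By the two claims, an $\alpha$-approximation for localization yields a $27\alpha$-approximation for \textsc{Hitting Set}. The theorem follows from $\log n=\mathcal O(\log(q+s))$.
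\end{proof}

\section{Algorithmic counterparts}

We compare Theorem~\ref{thm:main} with two simple consequences of known techniques. The first uses the following result of Becker et al.~\cite[Theorem~4]{Becker}: any two particles in a simple polyomino can be merged by at most $D$ commands.

\begin{proposition}\label{prop:upper}
In simple polyominoes, \MG{} can be approximated within $2\sqrt m\,D$ in polynomial time.
\end{proposition}
\begin{proof}
We may assume that there are $m\ge2$ particles in distinct pixels. A shortest merging sequence for two particles can be found by breadth-first search on pairs of pixels. Merging pairs repeatedly thus takes at most $(m-1)D$ commands. All particles start within distance $\OPT$ of one pixel, so $m-1\le2\,\OPT(\OPT+1)\le4\,\OPT^2$. It follows that $(m-1)D\le2\sqrt{m}\,D\cdot\OPT$.
\end{proof}

By Corollary~\ref{cor:ratio}, the exponent of $D$ cannot be lowered unless \PeqNP, even at the price of an arbitrary power of $m$. The second observation shows that some branching is necessary for hardness. It is the standard argument for monotonic automata; see Ryzhikov and Shemyakov~\cite{RS}.

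\begin{proposition}
If the pixels of the polyomino induce a path, then \MG{} can be solved exactly in polynomial time.
\end{proposition}
\begin{proof}
To exchange their order along the path, two particles would have to cross one edge in opposite directions during the same command. This is impossible. Hence a sequence is gathering if and only if it merges the two outermost particles, and a shortest such sequence is found by breadth-first search on pairs of pixels.
\end{proof}

\section{Conclusions}

We have shown that gathering a given set of particles by unit steps is \NP-hard to approximate within $n^{1-\varepsilon}$, even when the environment is a tree. Up to factors polynomial in the number of particles, this determines the exponent of the diameter in the best possible approximation ratio for simple polyominoes, unless \PeqNP.

Some gaps remain. In terms of $n$ alone, Proposition~\ref{prop:upper} gives only the ratio $\mathcal O(n^{3/2})$. Is there an $\mathcal O(n)$-approximation for simple polyominoes with arbitrarily many particles? For localization in simple polyominoes, we have $\OPT\ge D/2$, so the sequences of length $\mathcal O(kD)$ from~\cite{Becker} are within a factor $\mathcal O(k)$ of the optimum. Our lower bound for this case is only logarithmic, and we do not know whether a polylogarithmic ratio can be achieved.

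\end{document}
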